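# A short PAC-BAMDP analysis of Bayesian optimistic Kullback–Leibler exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The BOKLE algorithm of Lee et al. (2019) plans optimistically in a Kullback–Leibler neighborhood of the posterior mean. Their main theorem asserts that it is $\epsilon$-close to Bayes-optimal at all but $O(|S||A|H^4R_{\max}^2\epsilon^{-2}\log(|S||A|/\delta))$ time steps. We show that the statement is false as printed. We then prove the claimed bound after two amendments: the radius must account for unobserved successors, and the plan being evaluated must actually be followed. The proof is short and self-contained, and needs no known set, escape event or mixed value function. It covers all $\epsilon$ at once, and replaces a factor $1/p_{\min}$ hidden in the published bound by its logarithm.

**Keywords** Bayesian reinforcement learning · PAC-BAMDP · Optimism · Hellinger distance

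## 1 Introduction

A Bayes-optimal agent weighs exploration against exploitation exactly, but its policy can rarely be computed. A PAC-BAMDP guarantee says that a tractable algorithm nearly matches this agent at all but polynomially many time steps. Such guarantees were given for BEB (Kolter and Ng 2009), BOLT (Araya-López et al. 2012) and BOKLE (Lee et al. 2019).

These analyses share one design. They divide the state-action pairs into known and unknown ones and introduce a value function that mixes two models. They compare it with both models and then distinguish cases by the probability of leaving the known set. We know of no other analysis of BOKLE.

In this paper we replace that design by one observation. The squared error of a plan is controlled by the squared diameters of the neighborhoods it visits, and these have a finite sum over the entire run. Beyond standard facts about divergences, the proof uses only the inequalities of Cauchy–Schwarz, Jensen and Markov.

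We do not prove Theorem 1 of Lee et al. verbatim, because the printed algorithm can violate its conclusion at infinitely many steps (Sect. 6). We make two amendments, each supplying something that the published proof takes for granted.

1. The maximum defining the radius ranges over successors with $\alpha_{sa\hat s}\ne0$, instead of $n_{sa\hat s}\ne0$.
2. The agent follows the $H$-step plan being evaluated, instead of discarding it after one action.

The theorem fails if either amendment is dropped. With both, it holds at the published rate, counted in individual time steps.

## 2 Background

We consider a Markov decision process with finite state set $S$, finite action set $A$, known rewards $R(s,a)\in[0,R_{\max}]$ and unknown transitions $P$. The horizon is $H$, and $V_{\max}=HR_{\max}$.

A belief $b$ is a product of Dirichlet distributions with parameters $\alpha_{sas'}=\alpha^0_{sas'}+n_{sas'}$, where $n$ counts observed transitions. Put $\alpha_{sa}=\sum_{s'}\alpha_{sas'}$. The posterior mean is $q_{sa}(s')=\alpha_{sas'}/\alpha_{sa}$. The *possible successors* of $(s,a)$ form the nonempty set $S_{sa}=\{s':\alpha^0_{sas'}>0\}$, which is all of $S$ for a strictly positive prior.

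The Bayesian value $\mathbb V_H^\pi(s,b)$ is the expected sum of $H$ rewards under $\pi$ when each successor is drawn from the current posterior mean and the belief is then updated. The optimal value satisfies $\mathbb V_0^*=0$ and

$$\mathbb V_h^*(s,b)=\max_a\Big[R(s,a)+\sum_{s'}q_{sa}(s')\,\mathbb V_{h-1}^*(s',b_a^{ss'})\Big],\tag{1}$$

where $b_a^{ss'}$ is the updated belief.

Unless stated otherwise, $P$ is drawn from the prior, so the next state given the history is distributed as the posterior mean. Fixed environments are treated in Sect. 5. We write $\mathbb E_t$ for expectation given the history up to $s_t$. The domain constant of Lee et al. is

$$p_{\min}=\min\{P_{sas'}:s\in S,\ a\in A,\ s'\in S_{sa}\},$$

which is almost surely positive.

The Hellinger distance is $d(p,q)=\|\sqrt p-\sqrt q\|_2$. The inequality $-\log z\ge2(1-\sqrt z)$ gives

$$d^2(p,q)=2-2\sum_s\sqrt{p(s)q(s)}\le\min\{2,\ D_{KL}(q\|p)\}.\tag{2}$$

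Several of our ingredients come from earlier work. Optimism through artificial observations is due to Araya-López et al. (2012, Lemma 4.1), and Kawaguchi (2016) uses related sets of reachable models. Our radius estimate varies the calculation in Proposition 1 of Lee et al. Up to its constant, our Lemma 2 follows from the subadditivity of squared Hellinger distance (Jayram 2009; Foster et al. 2024, Lemma D.2), but we prove it directly.

Wang et al. (2024) use Hellinger distance to save horizon factors in model-based learning. Cumulative divergence bounds are familiar from Bayesian prediction (see Lattimore et al. 2013), and our exponential-moment step is standard. Guarantees that hold for all $\epsilon$ at once were introduced to reinforcement learning by Dann et al. (2017).

## 3 Bayesian optimistic KL exploration

Given a belief $b$ and radii $C_{sa}$, BOKLE forms the convex neighborhoods

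$$B_{sa}(b)=\{p:D_{KL}(q_{sa}\|p)\le C_{sa}\}.$$

Starting from $\tilde V_0=0$, it computes

$$\tilde V_h(s,b)=\max_a\Big[R(s,a)+\max_{p\in B_{sa}(b)}\sum_{s'}p(s')\,\tilde V_{h-1}(s',b)\Big].\tag{3}$$

The *plan* $\mathcal A_t$ is the $H$-step policy that, with $h$ steps left, plays a fixed maximizing action of (3) for $b=b_t$. We call step $t$ *committed* if the agent decides, from the history up to $s_t$, to follow $\mathcal A_t$ at steps $t,\dots,t+H-1$.

The published proof evaluates $\mathcal A_t$ as though it were followed. Our theorem applies to all steps at which this is so, whatever the agent does at other times. The simplest implementation works in rounds, as in Kakade (2003).

**Algorithm 1** (BOKLE in rounds). For $t=0,H,2H,\dots$:

1. Compute $\mathcal A_t$ from $b_t$ by (3).
2. Follow $\mathcal A_t$ for $H$ steps, adding each observed transition to the belief.

## 4 PAC-BAMDP analysis

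We first specify the radius.

**Definition 1** Let $p^{h,\hat s}$ be the posterior mean at $(s,a)$ after $h$ further observations of $\hat s$. Then

$$C_{sa}=\max_{1\le h\le H,\ \hat s\in S_{sa}}D_{KL}(q_{sa}\|p^{h,\hat s}).$$

This equals the radius of Lee et al. as soon as every possible successor of $(s,a)$ has been observed.

Next we attach a *cost* to each time step $u$. Suppose that $(s,a)$ is played at step $u$. Using the counts just before that step, put

$$j=1+\sum_{s'}n_{sas'},\qquad k=1+\min_{s'\in S_{sa}}n_{sas'},\qquad w_u=\min\Big\{1,\frac Hj\Big\}\min\Big\{1,\frac Hk\Big\}.$$

**Proposition 1** If $t\le u<t+H$ and $p,p'\in B_{s_ua_u}(b_t)$, then $d^2(p,p')\le8w_u$.

We can now state the main theorem.

**Theorem 1** Let $\delta\in(0,1)$, $\ell=\lceil2/(\delta p_{\min}^2)\rceil$, and

$$N(\epsilon)=\frac{128H^4R_{\max}^2}{\epsilon^2}\Big(|S||A|(2+\log\ell)+\log\frac2\delta\Big)=O\Big(\frac{|S||A|H^4R_{\max}^2}{\epsilon^2}\log\frac{2}{\delta p_{\min}}\Big).$$

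With probability at least $1-\delta$, for every $\epsilon>0$, the inequality

$$\mathbb V_H^{\mathcal A_t}(s_t,b_t)\ge\mathbb V_H^*(s_t,b_t)-\epsilon\tag{4}$$

holds at all but $N(\epsilon)$ committed time steps. For Algorithm 1 the count improves to $N(\epsilon)/H$. Hence, at all but $N(\epsilon)$ time steps, Algorithm 1 is following a plan that satisfies (4).

The proof uses three lemmas. They and Proposition 1 are proved in Appendix A.

**Lemma 1** (Optimism) Every posterior mean at $(s,a)$ reachable from $b_t$ within $H$ steps lies in $B_{sa}(b_t)$. Consequently $\tilde V_H(s,b_t)\ge\mathbb V_H^*(s,b_t)$.

The second lemma does the work of both the induced inequality and the mixed bound of the earlier analyses.

**Lemma 2** (Simulation) Let $\mathbb E$ and $\mathbb E'$ refer to two processes $\sigma_1,\dots,\sigma_H$ in $S$, generated by history-dependent transition laws $p_i$ and $p_i'$. For every $G:S^H\to[0,1]$,

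$$(\mathbb EG-\mathbb E'G)^2\le8\,\mathbb E'\sum_{i=1}^Hd^2(p_i,p_i').$$

The last lemma bounds the cost of the whole infinite run.

**Lemma 3** (Total cost) Given $P$, with probability at least $1-\delta/2$,

$$W:=\sum_{u\ge0}w_u\le|S||A|H(2+\log\ell).$$

Since $\delta$ is arbitrary, $W$ is almost surely finite.

**Proof of Theorem 1** For committed $t$ let

$$\Delta_t=\frac{\mathbb V_H^*(s_t,b_t)-\mathbb V_H^{\mathcal A_t}(s_t,b_t)}{V_{\max}}\ge0,$$

and let $\Delta_t=0$ otherwise. Put $W_t=w_t+\dots+w_{t+H-1}\in[0,H]$.

At a committed step, let $G$ be the return of $\mathcal A_t$ divided by $V_{\max}$. Under the maximizing distributions in (3), its mean is $\tilde V_H(s_t,b_t)/V_{\max}$. Under the successive posterior means, which generate the actual run, its mean is $\mathbb V_H^{\mathcal A_t}(s_t,b_t)/V_{\max}$. By Lemma 1, the difference is at least $\Delta_t$, and both transition laws at step $u$ lie in $B_{s_ua_u}(b_t)$. Lemma 2 and Proposition 1 therefore give

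$$\Delta_t^2\le64\,\mathbb E_tW_t.\tag{5}$$

This holds trivially at the other steps.

Since $e^{-z}\le1-z/2$ on $[0,1]$, inequality (5) yields

$$\mathbb E_t\,e^{-W_t/H}\le1-\frac{\Delta_t^2}{128H}\le e^{-\Delta_t^2/(128H)}.$$

Fix $0\le i<H$ and apply this successively at $t=i,i+H,i+2H,\dots$. These windows are disjoint, so their costs sum to at most $W$. By monotone convergence,

$$\mathbb E\,e^{Z_i}\le1,\qquad\text{where}\quad Z_i=\frac1{128H}\sum_{t\equiv i\ (\mathrm{mod}\ H)}\Delta_t^2-\frac WH.$$

By convexity, the average $\bar Z$ of the $Z_i$ also satisfies $\mathbb Ee^{\bar Z}\le1$. Markov's inequality gives $\bar Z\le\log(2/\delta)$ with probability at least $1-\delta/2$, that is,

$$\sum_t\Delta_t^2\le128H\big(W+H\log(2/\delta)\big).\tag{6}$$

Each violation of (4) contributes more than $\epsilon^2/V_{\max}^2$ to the left side, so Lemma 3 gives the count $N(\epsilon)$. For Algorithm 1, using $Z_0$ in place of $\bar Z$ saves a factor $H$ in (6). $\square$

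## 5 Relating to the published theorem

**The bound.** Lee et al. use the threshold $m=(2\sqrt2/p_{\min}+4)H^2V_{\max}/\epsilon$, so their $O(\cdot)$ hides a factor $1/p_{\min}$. Theorem 1 depends only on $\log(1/p_{\min})$.

For the uniform prior even this dependence disappears. Each $P_{sas'}$ is below $z$ with probability at most $|S|z$, so $p_{\min}\ge\delta/(|S|^3|A|)$ with probability at least $1-\delta$. The published expression then holds with an absolute constant.

**The radius.** The third inequality in Eq. (4) of Lee et al. replaces $\min_a\alpha_{s_ta}$ by $m$. This is unjustified when the agent has abandoned an action. Our proof shows what remains true for their radius.

**Proposition 2** Restrict Definition 1 to observed successors, with radius $0$ at untried pairs. Let $\underline\alpha_t$ be the least $\alpha_{sa}$ at time $t$ among pairs with an unobserved possible successor, or $\infty$ if there are none. Then Theorem 1 holds after subtracting $H^2V_{\max}/(\underline\alpha_t+H)$ from the right side of (4).

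**The environment.** The published statement does not say whether $P$ is drawn from the prior or fixed. The following supplement covers both cases and also caps the dependence on $p_{\min}$. It is not needed for Theorem 1.

**Theorem 2** Fix $\epsilon>0$ and put $L=\log(2\min\{H,1/p_{\min}\}/\delta)$. The conclusions of Theorem 1 hold for this $\epsilon$ with

$$N(\epsilon)=O\Big(\frac{|S||A|H^4R_{\max}^2}{\epsilon^2}(L+\kappa)\Big)$$

and an absolute constant, in each of these cases:

- (a) $P$ is drawn from the prior, and $\kappa=0$.
- (b) $P$ is fixed with $\operatorname{supp}P_{sa}\subseteq S_{sa}$, and $\kappa=\max_{s,a}(\alpha^0_{sa}+|\operatorname{supp}P_{sa}|)$. Here $p_{\min}=0$ is allowed.

In (b), the support size is at most the reciprocal of the least nonzero transition probability, which is the factor hidden by Lee et al. Two terms go beyond their expression. One is the prior mass $\alpha^0_{sa}$, on which some dependence is necessary (Sect. 6). The other is the $\log H$ in $L$ when $p_{\min}=0$, which we have not removed.

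## 6 Counterexamples

**The printed radius.** Take $H=1000$, $\theta=10^{-6}$ and $r=10\theta$. There are two states $x,y$ and two actions, and the agent starts at $y$.

| State | Action | Reward | Successor |
|---|---|---|---|
| $x$ | wait | $r$ | $x$ |
| $x$ | try | $0$ | $y$ or $x$, with prior weights $(\theta,1)$ |
| $y$ | wait | $1$ | $x$ |
| $y$ | try | $0$ | $x$ |

Suppose that the agent is at $x$, has played wait in both states, and has tried once at $x$ without success. The posterior probability of success is $q=\theta/(2+\theta)$. The printed radius adds only failures, so it is at most $q\log(1+H/2)<9q$. By (2), each distribution in the neighborhood has success probability at most

$$(\sqrt q+3\sqrt q)^2\le8\theta<r.$$

Induction on $h\ge1$ gives $\tilde V_h(x)=hr$ and $\tilde V_h(y)=1+(h-1)r$, with wait strictly preferred at every horizon. The agent therefore waits forever, whether or not it commits to its plans.

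Now consider the following policy. Try once. After a success, try 400 more times, collecting the reward at each visit to $y$. At all other times, wait. The trials take at most 802 steps. Given the first success, each later trial succeeds with probability at least $1/3$. Since $q\ge\theta/3$, the Bayesian advantage over waiting is at least

$$q\,(400/3-Hr)-r>30\theta.$$

Thus (4) fails at every subsequent step for $\epsilon=30\theta$.

The printed definition leaves the radius of an untried pair unspecified, and the printed algorithm is trapped under either natural convention. If that radius is $\infty$, its first actions are wait, wait and try, and it reaches the configuration above with probability $1/(1+\theta)$. If that radius is $0$, it never tries, and the same comparison applies with $q=\theta/(1+\theta)$.

**Discarding the plan.** Take $H=3$, three states $x,y,z$, and the radius of Definition 1. At $x$, action *stay* pays $1/4$ and remains at $x$, while *go* pays $0$ and leads to $y$ or $z$. State $y$ pays $1$ and leads to $z$, which is absorbing and pays $0$.

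Give *go* the prior weights $(2,1)$ or $(1,2)$ on $(y,z)$. In both cases the optimistic probability of $y$ is at least $2/3$, so the plan from $x$ is to stay once and then go. An agent that replans at every step stays forever.

With weights $(2,1)$, its behavior is worth $3/4$ while $11/12$ is attainable. With weights $(1,2)$, its plan is worth $7/12$ while $3/4$ is attainable. So the theorem fails whether $\mathcal A_t$ denotes the behavior or the discarded plan.

The deterministic priors in these two examples are only a convenience. Give each intended successor weight $M$ and every other successor weight $1$. The finite radii of these pairs are then at most $H/M$, by (7) below. By the martingale maximal inequality, their posterior means stay forever within $O(M^{-1/2})$ of the point masses, with probability $1-O(M^{-1/2})$. The relevant comparisons are strict, so both failures persist for large $M$.

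**Prior mass in a fixed environment.** In the second example with weights $(1,2)$, add an initial state $x_0$ with reward $0$. Its actions have prior weights $(M,1)$ on $(x,x_0)$, but in truth always return to $x_0$. During the first $M$ steps, each plan expects to move to $x$ with probability at least $1/2$, and there it chooses *go* at a loss of $1/6$. Its gap is thus at least $1/12$, so no bound in Theorem 2(b) can be independent of $M$.

## 7 Conclusion

Once its radius covers all possible successors and its plans are followed, BOKLE has the sample complexity that Lee et al. claimed. The optimistic transitions and the future posterior means lie in the same neighborhoods, and the squared diameters of these neighborhoods are summable. We have not analyzed the variant that replans within each round using a decreasing horizon.

## Appendix A: Proofs for the PAC-BAMDP analysis

### Appendix A.1: Proof of Proposition 1

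Let $(s,a)=(s_u,a_u)$. At time $t$, write $\alpha=\alpha_{sa}$ and $\beta=\min_{s'\in S_{sa}}\alpha_{sas'}\le\alpha$. From $z/(1+z)\le\log(1+z)\le z$ we obtain

$$D_{KL}(q_{sa}\|p^{h,\hat s})=\log\Big(1+\frac h\alpha\Big)-\frac{\alpha_{sa\hat s}}\alpha\log\Big(1+\frac h{\alpha_{sa\hat s}}\Big)\le\frac{h^2}{\alpha(\alpha_{sa\hat s}+h)}\le\frac{H^2}{\alpha(\beta+H)}.\tag{7}$$

By (2) and the triangle inequality through $q_{sa}$,

$$d^2(p,p')\le\min\{2,4C_{sa}\}\le8\cdot\frac H{\alpha+H}\cdot\frac H{\beta+H}.$$

The last step follows from (7) if $\alpha\ge H$. Otherwise it holds because both fractions exceed $1/2$. Fewer than $H$ observations arrive between $t$ and $u$, so $j\le\alpha+H$ and $k\le\beta+H$. The right side is therefore at most $8w_u$. $\square$

### Appendix A.2: Proof of Lemma 1

The neighborhood contains its center. After outcomes $\sigma_1,\dots,\sigma_h$ at $(s,a)$, with $1\le h\le H$, the posterior mean is $\frac1h\sum_ip^{h,\sigma_i}$. This lies in $B_{sa}(b_t)$ by convexity.

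So for every $b$ reachable from $b_t$ within $H-h$ steps, the distributions used in (1) are feasible in (3) at $b_t$. Induction on $h$ gives $\mathbb V_h^*(s,b)\le\tilde V_h(s,b_t)$ for all such $b$. $\square$

### Appendix A.3: Proof of Lemma 2

Let $g=\mathbb EG-\mathbb E'G$. For any prefix $\sigma_1,\dots,\sigma_i$, let $G_i$ be the mean of $G$ when the prefix is continued using the unprimed laws. Put

$$M_i=1+\frac g4(G_0-G_i)\ge\frac34.$$

Given $\sigma_1,\dots,\sigma_{i-1}$, we have $\sum_{\sigma_i}p_i(\sigma_i)M_i=M_{i-1}$. The Cauchy–Schwarz inequality gives

$$M_{i-1}\sum_{\sigma_i}\frac{p_i'(\sigma_i)}{M_i}\ge\Big(\sum_{\sigma_i}\sqrt{p_i(\sigma_i)p_i'(\sigma_i)}\Big)^2\ge1-d^2(p_i,p_i').\tag{8}$$

Divide by $M_{i-1}$, take $\mathbb E'$, and sum over $i$. Since $M_0=1$,

$$\mathbb E'[1/M_H]\ge1-\tfrac43D,\qquad\text{where}\quad D=\mathbb E'\sum_id^2(p_i,p_i').$$

On the other hand, $z=M_H-1$ satisfies $\mathbb E'z=g^2/4$ and $|z|\le|g|/4$. Hence

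$$\mathbb E'[1/M_H]=\mathbb E'\Big[1-z+\frac{z^2}{1+z}\Big]\le1-\frac{g^2}4+\frac{g^2}{12}=1-\frac{g^2}6.$$

Comparing the two bounds gives $g^2\le8D$. $\square$

### Appendix A.4: Proof of Lemma 3

Given $P$, draw in advance an infinite i.i.d. sequence of outcomes for each pair. This defines the value $k_j$ of $k$ at the pair's $j$-th execution, whether or not that execution occurs.

The first $H\ell$ executions of a pair cost at most

$$\sum_{j\le H\ell}\min\{1,H/j\}\le H(1+\log\ell).$$

If $X$ is binomial with parameters $j-1$ and $\rho>0$, then

$$\mathbb E\frac1{1+X}=\frac{1-(1-\rho)^j}{j\rho}\le\frac1{j\rho}.$$

Summing over the at most $1/p_{\min}$ possible successors gives $\mathbb E[1/k_j]\le1/(jp_{\min}^2)$. The later executions of the pair therefore have expected total cost at most

$$\sum_{j>H\ell}\frac{H^2}{j^2p_{\min}^2}\le\frac H{\ell p_{\min}^2}\le\frac{\delta H}2.$$

By Markov's inequality, the later executions of all pairs together cost at most $|S||A|H$ with probability at least $1-\delta/2$. $\square$

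## Appendix B: Proofs of the supplementary results

### Appendix B.1: Proof of Proposition 2

The restricted neighborhoods are contained in those of Definition 1. So the proof of Theorem 1 applies with $\Delta_t=(\tilde V_H-\mathbb V_H^{\mathcal A_t})_+/V_{\max}$.

At a pair whose possible successors have all been observed, the two neighborhoods agree. At any other pair, each reachable mean is within total variation distance $H/(\underline\alpha_t+H)$ of the center, which is feasible. Each of the $H$ induction steps in Lemma 1 thus loses at most $HV_{\max}/(\underline\alpha_t+H)$. $\square$

### Appendix B.2: Proof of Theorem 2

Rescale so that $V_{\max}=1$. We may assume $\epsilon<1$.

*A variant of Lemma 2.* Apply (8) with arbitrary auxiliary laws $p_i''$ in place of $p_i'$. Since $|1/M_i-1|\le|g|/3$, switching back to $p_i'$ changes the conditional mean of $1/M_i$ by at most $|g|\,\|p_i''-p_i'\|_1/3$. The rest of that proof gives $g^2\le8D+2|g|T$, and hence

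$$|g|\le\sqrt{8D}+2T,\qquad D=\mathbb E'\sum_id^2(p_i,p_i''),\quad T=\mathbb E'\sum_i\|p_i''-p_i'\|_1.\tag{9}$$

*The gap.* Let $p'$ be the law of the actual run given the history. Let $e_u$ be the $\ell_1$ distance between its transition law at step $u$ and the posterior mean. In case (a), $e_u=0$.

At a committed step $t$, apply (9) twice. First let $p=p''$ be the posterior means. Then let $p$ be the optimistic laws, with $p''=p$ when $w_u>\epsilon^2$ and $p''$ equal to the posterior mean otherwise. Use Lemma 1, Proposition 1 and $\|p-q\|_1\le2d(p,q)$. With sums over $t\le u<t+H$, we get

$$\Delta_t\le8\Big(\mathbb E_t\sum_uw_u\mathbf 1_{w_u\le\epsilon^2}\Big)^{1/2}+\mathbb E_t\sum_u\big(12\sqrt{w_u}\,\mathbf 1_{w_u>\epsilon^2}+4e_u\big).$$

Put $v_u=\min\{w_u,\epsilon\sqrt{w_u}\}$. Since $8\sqrt z\le\epsilon/4+64z/\epsilon$,

$$\Delta_t\le\frac\epsilon4+\frac{64}\epsilon\,\mathbb E_t\sum_u(v_u+\epsilon e_u).$$

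We now clip small terms, in the manner of Simchowitz and Jamieson (2019). Let $\eta=\epsilon/(256H)$ and

$$c_u=(v_u-\epsilon\eta)_++\epsilon(e_u-\eta)_+\le3.$$

Then $\Delta_t>\epsilon$ implies $\mathbb E_t\sum_uc_u\ge\epsilon^2/256$. This is (5) with $c_u/3$ in place of $w_u$ and $(\epsilon^2/12)\mathbf 1_{\Delta_t>\epsilon}$ in place of $\Delta_t^2$. By (6), with probability at least $1-\delta/2$ the number of violations is

$$O\Big(\frac H{\epsilon^2}\Big(\sum_{u\ge0}c_u+H\log\frac2\delta\Big)\Big),$$

and Algorithm 1 again saves a factor $H$. It remains to show that $\sum_uc_u=O(|S||A|H(L+\kappa))$.

*The first part of $c_u$.* At the $j$-th execution of a pair, it is at most $\min\{H/j,\epsilon\sqrt{H/j}\}$, and it vanishes for $j\ge256H^2/\epsilon^2$. Splitting at $j=H/\epsilon^2$ bounds its sum by $H(3+\log(256H))$ per pair. If $p_{\min}>0$, Lemma 3 also applies, because $v_u\le w_u$. The smaller of the two totals is $O(|S||A|HL)$.

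*The second part, in case (b).* After $n\ge1$ pre-drawn outcomes of a pair, the posterior mean is within $2\kappa/(\kappa+n)\le2\sqrt{\kappa/n}$ of the empirical law $\hat P_n$ in $\ell_1$. Hoeffding's inequality and a union bound over subsets of the support give, as in Weissman et al. (2003),

$$\Pr(\|\hat P_n-P_{sa}\|_1>z)\le2^\kappa e^{-nz^2/2}.$$

Let $\rho=\log(3/\delta)\ge1$, and let $e^{(j)}\le2$ be the error at the pair's $j$-th execution. Integrating the tail bound gives $\|e^{(j)}\|_{L^{3\rho}}\le\sqrt{K/j}$ for some $1\le K=O(\kappa+\rho)$. Since $(z-\eta)_+\le\min\{z,z^3/\eta^2\}$ for $z\ge0$,

$$\sum_j\big\|(e^{(j)}-\eta)_+\big\|_{L^\rho}\le\sum_j\min\Big\{\sqrt{K/j},\ \frac{(K/j)^{3/2}}{\eta^2}\Big\}=O(K/\eta).$$

By the Minkowski and Markov inequalities, with probability at least $1-\delta/3$ the second parts sum to $O(|S||A|\epsilon K/\eta)=O(|S||A|H(\kappa+L))$. A union bound and a constant rescaling of $\delta$ complete the proof. $\square$
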